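# Randomized Coset Blocks for Near-Linear-Time Random Features with Non-Gaussian Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A random feature map multiplies its input by an $n\times d$ matrix with independent rows, at cost $O(nd)$. For Gaussian weights, structured matrices bring this cost down to nearly $O(n+d)$. For heavy-tailed product laws, such as the Cauchy weights of the $\ell_1$ Laplacian kernel, the known fast samplers can multiply the variance by a factor of order $d$. We remove this loss. For a class of product laws that includes Gaussian, symmetric stable, Student, Laplace, Poisson and sparse coordinates, we construct a random matrix whose rows have exactly the prescribed law and which can be applied in $(d+n/\gamma)\operatorname{polylog}d$ operations. For every square-integrable function, the average over the rows has at most $1+\gamma$ times the variance of independent sampling. The construction randomizes the coset-FFT transform of subgroup rank-1 lattices. We show that the factor cannot be smaller than $1$ for atomless laws, and that some restriction on the law is necessary. As consequences, kernel density queries for the associated product kernels take time $\widetilde O(d+\varepsilon^{-2})$, and ridge regression on $T$ samples attains excess risk $O(T^{-1/2})$ with features computed in time $\widetilde O(d+\sqrt T)$.

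## 1 Introduction

Many kernels used in machine learning are expectations of the form
$$
\mathsf k(x,y)=\mathbb E\,\sigma(\langle w,x\rangle,\omega)\,\sigma(\langle w,y\rangle,\omega),\qquad w\sim\mu,\tag{1}
$$
where $\sigma$ is an activation and $\omega$ is an independent phase, bias or scale. The random feature method (Rahimi and Recht, 2007) averages over $n$ independent draws of $(w,\omega)$. Its main cost per input is the product $Wx$, where the rows of $W\in\mathbb R^{n\times d}$ are the draws of $w$.

When $\mu$ is rotation invariant, this product can be accelerated. Fastfood (Le et al., 2013) takes $O((n+d)\log d)$ time, and Mahabadi et al. (2026) proved that its Fourier features concentrate almost as well as independent ones. However, two of the three kernels tabulated by Rahimi and Recht, $e^{-\|x-y\|_1}$ and $\prod_j(1+(x_j-y_j)^2)^{-1}$, are not rotation invariant. They require independent Cauchy and Laplace weights, and a Hadamard transform preserves neither law.

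A second approach recycles one table of numbers in a circulant or Toeplitz pattern (Dick et al., 2015, 2021; Lyu, 2026). It works for any one-dimensional law, but the sampling error of the table is repeated in every column, and the variance can grow by a factor of order $d$. These two lines of work leave the following problem open.

> *Can random features with non-Gaussian product weights be computed in time nearly linear in $n+d$, with no bias and with the variance of independent sampling?*

We give a positive answer for all the laws named in the abstract, simultaneously for every activation and every input. The starting point is the transform of Lyu (2026). On each coset of a multiplicative subgroup, an elementwise function $\Psi$ of a rank-1 lattice acts as a short cyclic correlation, whatever $\Psi$ is. We use this freedom to make $\Psi$ random and vector-valued.

The table then stores only a coarse label, chosen among polylogarithmically many, together with a point on the sphere. The label selects a piece of the target law. The position inside that piece is determined by the inner product of the stored point with a second point attached to the column. Few labels keep the rows almost uncorrelated. The inner products give each column its own values, and they can still be evaluated by a few FFTs.

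### 1.1 Contributions

1. **A fast transform with exact marginals (Sections 4 and 5).** We construct blocks of $\Theta(d)$ rows, each row having exactly the law $\mu=\mu_1\otimes\dots\otimes\mu_d$. A block is applied in $d\operatorname{polylog}d$ operations (Proposition 8). The $\mu_j$ may differ, and they need not have a finite mean.

2. **The variance of independent sampling for every integrand (Section 6).** Any two rows of the final matrix have maximal correlation at most $\gamma/n$ (Theorem 12). Proposition 13 shows that a table of $O(n+d)$ recycled values cannot achieve this. It also shows that no near-linear cost bound holds for all laws (Corollary 14).

3. **Consequences for kernel methods (Section 7).** We obtain unbiased fast features for (1), kernel density queries in time $\widetilde O(d+\varepsilon^{-2})$, and, in expectation, the basic learning rate of Rudi and Rosasco (2017) with the same order of features.

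**Scope and relation to earlier work.** Lyu (2026) studies the cost and worst-case integration error of a deterministic lattice. We borrow its coset transform and study a different question, the variance of a randomized sampler. Our main guarantee concerns second moments. For Fourier features of radial kernels, Mahabadi et al. (2026) have stronger tail bounds and fewer logarithmic factors. All costs count exact arithmetic operations on real numbers, after a set-up that does not depend on the input.

**Organization.** Section 2 discusses earlier work and Section 3 introduces the class of laws. Sections 4, 5 and 6 contain the construction, the algorithm and the variance analysis. Section 7 gives the applications.

## 2 Related Work

**Structured random features.** Fastfood, structured orthogonal features (Yu et al., 2016) and the constructions of Choromanski and Sindhwani (2016) imitate Gaussian matrices. Cherapanamjeri and Nelson (2022) prove uniform bounds for Hadamard transforms with Gaussian diagonals, and point out that their statement fails for other diagonal laws. Wagner (2026) improved the query time of Gaussian kernel density estimation, and Mahabadi et al. (2026) reduced it to $\widetilde O(d+\varepsilon^{-2})$. Particular tasks can avoid a dense stable matrix altogether, as in fast $\ell_p$ norm estimation (Kane et al., 2011). Such methods do not supply weights for a general activation.

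**FFTs and lattice point sets.** Reordering $\mathbb F_p^\times$ to obtain a circulant matrix goes back to Rader (1968) and, for lattice rules, to Nuyens and Cools (2006). Dick et al. (2015) used it for matrix–vector products, allowing any transformation common to all coordinates. Their Remark 2 notes that independent random shifts break the method. Lyu (2026) works with a subgroup, so that the FFTs have length $\Theta(d)$. Reduced lattice rules (Dick et al., 2023) permit shifts, but their savings rely on coordinates of decreasing importance. Toeplitz Monte Carlo (Dick et al., 2021) is the closest unbiased method, and its variance depends on the dimension.

**Stratification and maximal correlation.** Fixing the frequency of each label, and treating the additive part of an integrand separately, are ideas from Latin hypercube sampling (McKay et al., 1979; Stein, 1987). There each column has its own permutation, which gives an unstructured matrix. Our bound on interactions follows the tensorization argument of Witsenhausen (1975). Separating variables by spherical harmonics is familiar from fast multipole methods.

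## 3 Preliminaries

Throughout, $d\ge2$, the variable $U$ is uniform on $[-1,1]$, and $\mathcal L(Z)$ denotes the law of $Z$.

### 3.1 The ANOVA decomposition and Legendre polynomials

Let $L^2_0(\mu_j)$ be the space of mean-zero functions in $L^2(\mu_j)$. Each $f\in L^2(\mu)$ has an orthogonal decomposition
$$
f=\int f\,d\mu+\sum_{\emptyset\ne S\subseteq[d]}f_S,\qquad f_S\in\bigotimes_{j\in S}L^2_0(\mu_j),\qquad \operatorname{Var}_\mu f=\sum_S\|f_S\|^2.\tag{2}
$$

Let $L_i$ be the Legendre polynomial of degree $i$ with $L_i(1)=1$. The functions $\sqrt{2i+1}\,L_i$ form an orthonormal basis for $\mathcal L(U)$. If $\beta$ is uniform on the unit sphere $S^2\subset\mathbb R^3$, then $\langle\alpha,\beta\rangle$ has law $\mathcal L(U)$ for each fixed $\alpha\in S^2$ (Archimedes' theorem). For suitably normalized real spherical harmonics $Y_{is}$, the addition theorem and orthogonality give
$$
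L_i(\langle\alpha,\beta\rangle)=\sum_{s=1}^{2i+1}Y_{is}(\alpha)Y_{is}(\beta),\tag{3}
$$
$$
\mathbb E_\beta\,L_i(\langle\alpha,\beta\rangle)L_{i'}(\langle\alpha',\beta\rangle)=\mathbf 1[i=i']\,\frac{L_i(\langle\alpha,\alpha'\rangle)}{2i+1}.\tag{4}
$$
We also have $|L_i|\le1$ on $[-1,1]$, and $L_i(\cos\theta)^2\le 2/(\pi i\sin\theta)$ for $i\ge1$ and $0<\theta<\pi$ (Szegő, 1975, Theorem 7.3.3). Since $\int_0^{\pi/2}(\sin\theta)^{-1/2}d\theta\le\pi$,
$$
\sum_{i\ge1}\mathbb E L_i(U)^4\le\sum_{i\ge1}\mathbb E|L_i(U)|^3\le\pi\Big(\frac2\pi\Big)^{3/2}\sum_{i\ge1}i^{-3/2}<5.\tag{5}
$$

### 3.2 Regular laws

**Definition 1 (Polynomial and regular laws).** A law $\nu$ on $\mathbb R$ is *$(K,r,\eta)$-polynomial* if there are polynomials $P_1,\dots,P_K$ of degree at most $r$ and weights $p_k\ge0$ such that, as measures,
$$
\nu\ge\sum_{k=1}^Kp_k\,\mathcal L(P_k(U)),\qquad\text{with}\quad\sum_kp_k\ge1-\eta.
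$$
It is *regular* with constant $c$ if, for every $\eta\in(0,1/2]$, this holds with $K,r\le c\log(1/\eta)$.

Affine maps preserve the constant, and finite mixtures of regular laws are regular. A product law is called regular if its factors are regular with a common constant. Implied constants may depend on this constant.

**Lemma 2 (An analytic piece).** *Suppose $\nu$ has a positive density $g$ on $I=[x-h,x+h]$. Suppose $g$ extends holomorphically to the disc $|z-x|<8h$, with $|g(z)/g(x)-1|\le\frac12$ there. Then the conditional law $\nu_I$ satisfies $\nu_I\ge(1-\eta)\mathcal L(P(U))$ for a polynomial $P$ of degree $O(\log(1/\eta))$, with an absolute implied constant.*

**Proof.** Rescale so that $x=0$ and $h=1$, and put $H(z)=\int_0^zg/g(0)$. The map $z-H(z)$ is $\frac12$-Lipschitz on $|z|<8$. Hence $H$ is injective there. By the contraction principle, it has a holomorphic inverse on $|w|<4$, with $|H^{-1}(w)|\le2|w|$.

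Write $H([-1,1])=[b_0-b_1,b_0+b_1]$, so that $|b_0|\le\frac12$ and $\frac12\le b_1\le\frac32$. The function $V(u)=H^{-1}(b_0+b_1u)$ is holomorphic and bounded by $7$ on $|u|\le2$. Moreover $V(U)$ has law $\nu_I$, and $V'\ge\frac13$ on $[-1,1]$.

Truncate the Taylor series of $V$ at degree $r$, and add an affine correction so that the result $P$ satisfies $P(\pm1)=\pm1$. By Cauchy's estimates, $P-V$ and $P'-V'$ are $O(r2^{-r})$ on $[-1,1]$. For $r$ above an absolute constant, $P$ is therefore an increasing bijection of $[-1,1]$.

At the point $P(u)$, the density of $\nu_I$ divided by that of $P(U)$ is $H'(P(u))P'(u)/b_1$. With $V$ in place of $P$, this expression equals $1$. Since $H''$ is bounded on $[-1,1]$, again by Cauchy's estimates, the ratio is $1+O(r2^{-r})$. ∎

**Proposition 3 (Standard laws are regular).** *Finitely supported, Poisson, uniform, Gaussian, exponential, Laplace, Student and symmetric $p$-stable laws ($0<p<2$) are regular.*

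**Proof.** Atoms are given by constant polynomials, and a Poisson law puts mass $1-\eta$ on $O(\log(1/\eta))$ atoms. The uniform law is immediate, and a Laplace law is a mixture of an exponential law and its reflection.

For the other laws, suppose that $g$ extends holomorphically to $|z-x|<R(x)$ with $|g(z)|\le Cg(x)$. By the Schwarz lemma, Lemma 2 applies with $h=R(x)/(16(C+1))$. We use the following radii, on sets of mass at least $1-\eta$.

| Law | $R(x)$ | Set to be covered |
|---|---|---|
| Gaussian | $1/(1+\lvert x\rvert)$ | $x^2\le2\log(2/\eta)$ |
| Exponential | $1$ | $0\le x\le\log(1/\eta)$ |
| Student, $g\propto(1+x^2)^{-(s+1)/2}$ | $\frac12\sqrt{1+x^2}$ | $\lvert x\rvert\le C\eta^{-1/s}$ |
| Symmetric $p$-stable | $c\lvert x\rvert$ | $c\eta\le\lvert x\rvert\le C\eta^{-1/p}$ |

Each set is covered by $O(\log(1/\eta))$ non-overlapping intervals of admissible length, so the law is $(K,r,2\eta)$-polynomial with $K,r=O(\log(1/\eta))$. In the first three rows, the bound on $g(z)$ is read off from its formula.

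For the last row, put $\theta_\pm=e^{\pm\mathrm i\pi/8}$. Rotating the contours in the Fourier inversion formula gives
$$
g(z)=\frac1{2\pi}\sum_\pm\theta_\pm\int_0^\infty e^{\pm\mathrm i\theta_\pm zt}\,e^{-\theta_\pm^pt^p}\,dt,
$$
which is holomorphic and bounded in the sector $|\arg z|<\pi/16$. If the second exponential is replaced by $1$, the two terms of the sum become $\pm\mathrm i/z$ and cancel. Since $|e^{-\theta_\pm^pt^p}-1|\le t^p$, we obtain $|g(z)|\le C(1+|z|)^{-1-p}$ in the sector. On the real line, $g$ is even, positive and continuous, and $g(x)\sim c_p|x|^{-1-p}$ with $c_p>0$ (Zolotarev, 1986). The required bound follows. ∎

## 4 Randomized coset blocks

In the lattice of Lyu (2026), let $t$ have order $m$ modulo a prime. Take the point with index $ct^l$ in the coset $c\langle t\rangle$, and a coordinate with generator $t^a$. The corresponding entry depends only on $l+a\bmod m$. This is the property we retain, so we identify each coset with $\mathbb Z_m$.

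Let $m$ be the smallest prime with $m\ge\max(d,5)$. Then $m\le3d$. Assume that each $\mu_j$ is $(K,r,1/(3d))$-polynomial.

### 4.1 A common profile for the coordinates

**Lemma 4 (Common profile).** *There are integers $m_0\ge0$ and $m_1,\dots,m_J\ge1$ with sum $m$, polynomials $P_{jk}$ of degree at most $r$, and laws $\nu_j$, such that for every $j$*
$$
\mu_j=\frac{m_0}m\,\nu_j+\sum_{k=1}^J\frac{m_k}m\,\mathcal L(P_{jk}(U)).\tag{6}
$$
*Here $m_0\le2K$ and $J\le4K\ln m$. If the $\mu_j$ are equal, one can take $J\le K$ and $P_{jk}$ independent of $j$.*

**Proof.** For equal laws, take $m_k=\lfloor mp_k\rfloor$ and discard the zeros. Then $m_0\le K+1$.

In general, give a component of $\mu_j$ with weight $p$ the budget $mp$. We maintain an integer $M$, initially $m-1$, such that the total remaining budget of every $j$ is at least $M$. While $M\ge2K$, put $b=\lfloor M/(2K)\rfloor$ and create $K$ new labels $k$ with $m_k=b$. For each $j$, charge each new label to a component whose remaining budget is at least $b$, and let $P_{jk}$ be the polynomial of that component. Such a component exists, because the total budget before each charge is at least $M-(K-1)b\ge Kb$. Then decrease $M$ by $Kb$.

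Since $Kb\ge M/4$, there are at most $4\ln m$ rounds. At the end, $m_0=M+1\le2K$. In both cases, $\nu_j$ is the normalized unused part of $\mu_j$. ∎

### 4.2 The construction

**Definition 5 (Randomized coset block).** Draw the following independently.

- A *table* $\tau=(\kappa,\alpha)$. The labelling $\kappa:\mathbb Z_m\to\{0,\dots,J\}$ is uniform among those that use each label $k$ exactly $m_k$ times. The points $\alpha_u$, $u\in\mathbb Z_m$, are independent and uniform on $S^2$.
- For each column $j$, a uniform offset $a_j\in\mathbb Z_m$, a uniform point $\beta_j\in S^2$, and independent variables $R_{uj}\sim\nu_j$ for $u\in\mathbb Z_m$.

The block $X\in\mathbb R^{m\times d}$ has entries
$$
X_{lj}=\Psi_j(l+a_j),\qquad
\Psi_j(u)=\begin{cases}P_{j,\kappa(u)}(\langle\alpha_u,\beta_j\rangle),&\kappa(u)\ge1,\\ R_{uj},&\kappa(u)=0.\end{cases}
$$

Only $m_0$ of the variables $R_{uj}$ are used in each column, so a block requires $O(dK)$ random draws.

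**Example 6.** Let $m=5$ and $\mu_j=\frac25\delta_0+\frac35\mathcal L(U)$. The table amounts to five vectors in $\mathbb R^3$, of which two are zero and three are random unit vectors. Column $j$ shifts this list cyclically and projects it onto $\beta_j$. The product $Xx$ is a sum of three cyclic correlations, one for each coordinate of $\mathbb R^3$, although $X$ has $3d$ distinct nonzero entries.

**Lemma 7 (Exact marginals).** *Given $\tau$, the columns of $X$ are independent and each row $X_l$ has law $\mu$.*

**Proof.** Given $\tau$, different columns depend on disjoint sets of independent variables. The site $u=l+a_j$ is uniform, so it has label $k$ with probability $m_k/m$. Given $u$, the inner product $\langle\alpha_u,\beta_j\rangle$ is uniform on $[-1,1]$. By (6), $X_{lj}$ has law $\mu_j$. ∎

## 5 A fast algorithm for the block transform

The maps $\Psi_j$ differ between columns. Away from the sites with label $0$, however, they all lie in one space of small dimension, and the coset transform applies to each element of a spanning set.

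**Proposition 8 (Fast block transform).** *The products $Xx$ and $X^\top v$ can be computed exactly in $O(Bm\log m+dK)$ operations, where $B=J(r+1)^2$. If the $\mu_j$ are equal, one can take $B=(r+1)^2$.*

**Proof.** Expand $P_{jk}=\sum_{i\le r}c_{jki}L_i$. For each index $b=(k,i,s)$, set
$$
A_b(u)=\mathbf 1[\kappa(u)=k]\,Y_{is}(\alpha_u),\qquad D_b(j)=c_{jki}\,Y_{is}(\beta_j).
$$
For equal laws, use instead $b=(i,s)$, $A_b(u)=c_{\kappa(u),i}Y_{is}(\alpha_u)$ and $D_b(j)=Y_{is}(\beta_j)$, with $c_{0,i}=0$. In both cases, (3) gives
$$
X_{lj}=\sum_bA_b(l+a_j)D_b(j)+X^0_{lj},
$$
where $X^0$ contains the $dm_0\le2dK$ entries with label $0$. Put $y_b(a)=\sum_{j:a_j=a}D_b(j)x_j$. Then
$$
(Xx)_l=\sum_b\sum_{a\in\mathbb Z_m}A_b(l+a)\,y_b(a)+(X^0x)_l,
$$
$$
(X^\top v)_j=\sum_bD_b(j)\sum_{l\in\mathbb Z_m}A_b(l+a_j)\,v_l+(X^{0\top}v)_j.
$$
For each $b$, either formula requires one cyclic correlation of length $m$ and $O(m)$ further operations. A zero-padded FFT evaluates the correlation in $O(m\log m)$ operations. ∎

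> **Algorithm 1: computing $z=Xx$.**
> 1. Set $z\leftarrow X^0x$.
> 2. For each index $b$:
>    - set $y\leftarrow0\in\mathbb R^m$, and add $D_b(j)x_j$ to $y(a_j)$ for $j=1,\dots,d$;
>    - add the cyclic correlation of $A_b$ and $y$ to $z$.
> 3. Return $z$.

## 6 Variance for an arbitrary integrand

### 6.1 Setting

Fix a nonzero shift $h\in\mathbb Z_m$. We describe the dependence between rows $l$ and $l+h$ by a sequence of small matrices. For labels $k,k'$ that occur in the table, let
$$
E_{kk'}=\{u:\kappa(u)=k,\ \kappa(u+h)=k'\},\qquad e_{kk'}=|E_{kk'}|,\qquad \xi_u=\langle\alpha_u,\alpha_{u+h}\rangle.
$$
Define
$$
M_0(k,k')=\frac{e_{kk'}-m_km_{k'}/m}{\sqrt{m_km_{k'}}},\qquad
M_i(k,k')=\frac{\sum_{u\in E_{kk'}}L_i(\xi_u)}{\sqrt{m_km_{k'}}}\quad(i,k,k'\ge1).
$$
Finally, put $\rho_h=\sup_{i\ge0}\|M_i\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. This quantity depends only on the table.

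### 6.2 Tools: the correlation between two rows

**Lemma 9 (One column).** *For all $l,j$ and all $\varphi,\psi\in L^2_0(\mu_j)$,*
$$
\big|\mathbb E[\varphi(X_{lj})\psi(X_{l+h,j})\mid\tau]\big|\le\rho_h\|\varphi\|\|\psi\|.
$$

**Proof.** For $k\ge1$, expand $\varphi\circ P_{jk}=\sum_{i\ge0}\varphi_{ki}\sqrt{2i+1}\,L_i$ in $L^2(\mathcal L(U))$. If $m_0>0$, put $\varphi_{00}=\int\varphi\,d\nu_j$. Let $\boldsymbol\varphi_i$ be the vector with entries $\sqrt{m_k/m}\,\varphi_{ki}$, where $k=0$ is included only for $i=0$. By (6),
$$
\sum_i\|\boldsymbol\varphi_i\|^2\le\|\varphi\|^2,\qquad\sum_km_k\varphi_{k0}=0.\tag{7}
$$
Use the same notation for $\psi$.

Condition further on $l+a_j=u\in E_{kk'}$. If $k=0$ or $k'=0$, the two entries are independent, and the expectation is $\varphi_{k0}\psi_{k'0}$. Otherwise it is $\sum_{i\ge0}\varphi_{ki}\psi_{k'i}L_i(\xi_u)$, by (4). Averaging over $u$ gives $\sum_{i\ge0}\boldsymbol\varphi_i^\top M_i\boldsymbol\psi_i$, because the term subtracted in $M_0$ contributes zero by (7). The Cauchy–Schwarz inequality finishes the proof. ∎

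**Lemma 10 (Total squared correlation).** $\displaystyle\sum_{h\ne0}\mathbb E\rho_h^2\le(J+1)^2+8+4J^2.$

**Proof.** Fix $h\ne0$. We bound the label matrix $M_0$ and the remaining matrices separately.

*The labels.* Since $\sum e_{kk'}=m$,
$$
\|M_0\|_F^2+1=\sum_{k,k'}\frac{e_{kk'}^2}{m_km_{k'}}
=\sum_{u,v}\frac{\mathbf 1[\kappa(u)=\kappa(v),\ \kappa(u+h)=\kappa(v+h)]}{m_{\kappa(u)}\,m_{\kappa(u+h)}}.
$$
Any $s$ distinct sites carry prescribed labels $k_1,\dots,k_s$ with probability at most $m_{k_1}\cdots m_{k_s}/(m(m-1)\cdots(m-s+1))$. There are three kinds of pairs $(u,v)$.

- The $m$ pairs with $v=u$ involve two sites. Their total expectation is at most $(J+1)^2/(m-1)$.
- The $2m$ pairs with $v=u\pm h$ involve three sites, which must have the same label. Their total expectation is at most $2m/((m-1)(m-2))$.
- The other $m(m-3)$ pairs involve four sites. Their total expectation is at most $m^2/((m-1)(m-2))$.

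Since $m\ge5$,
$$
\mathbb E\|M_0\|_F^2\le\frac1{m-1}\Big((J+1)^2+\frac{5m-2}{m-2}\Big)\le\frac{(J+1)^2+8}{m-1}.\tag{8}
$$

*The points on the sphere.* Because $m$ is prime, the edges $\{u,u+h\}$ form a single cycle of length at least five. Any four of them form a forest. Revealing the $\alpha_u$ outward from the roots, and using Archimedes' theorem, shows that the $\xi_u$ are uniform on $[-1,1]$ and four-wise independent.

Fix $\kappa$ and labels $k,k'\ge1$, and let $S_i=\sum_{u\in E_{kk'}}L_i(\xi_u)$. For $i\ge1$ the summands are centered, so $\mathbb E[S_i^4\mid\kappa]\le3e_{kk'}^2\,\mathbb EL_i(U)^4$. By (5),
$$
\mathbb E\Big[\sup_{i\ge1}S_i^2\Bigm|\kappa\Big]\le\Big(\sum_{i\ge1}\mathbb E[S_i^4\mid\kappa]\Big)^{1/2}\le4e_{kk'}.
$$
Also $\mathbb Ee_{kk'}\le m_km_{k'}/(m-1)$. Summing over $k,k'$ gives $\mathbb E\sup_{i\ge1}\|M_i\|_F^2\le4J^2/(m-1)$. Add (8) and sum over the $m-1$ shifts. ∎

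### 6.3 Main variance theorem

Lemma 10 bounds a typical $\rho_h$ only by about $J/\sqrt m$. This is enough, because an interaction between two or more coordinates pays $\rho_h$ at least twice, while the additive part is controlled by stratification.

**Proposition 11 (Variance of one block).** *Let $Qf=\frac1m\sum_lf(X_l)$ and $\Gamma=10(J+1)^2$. Then $\operatorname{Var}(Qf)\le\frac\Gamma m\operatorname{Var}_\mu f$ for every $f\in L^2(\mu)$.*

**Proof.** Use the decomposition (2). If $S\ne S'$, some column occurs in exactly one of $f_S(X_l)$ and $f_{S'}(X_{l'})$. Integrating over that column given $\tau$, and using Lemma 7, shows that their product has mean zero. Hence $\operatorname{Var}(Qf)=\sum_S\mathbb E(Qf_S)^2$.

Suppose $S=\{j\}$. Then $Qf_S=\frac1m\sum_uf_S(\Psi_j(u))$. Given $\kappa$ and $\beta_j$, the $\Psi_j(u)$ are independent, and the average of their laws is $\mu_j$ by (6). The sum therefore has conditional mean zero, and
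$$
\mathbb E(Qf_S)^2\le\frac1{m^2}\sum_u\mathbb Ef_S(\Psi_j(u))^2=\frac{\|f_S\|^2}m.
$$

Suppose $|S|\ge2$, and fix $\tau$, $l$ and $h\ne0$. Let $C_j$ be the operator on $L^2_0(\mu_j)$ that represents the bilinear form of Lemma 9. Its norm is at most $\rho_h$ by that lemma, and at most $1$ by Cauchy–Schwarz. Conditional independence of the columns gives
$$
\mathbb E[F(X_l)F'(X_{l+h})\mid\tau]=\Big\langle F,\Big(\bigotimes_{j\in S}C_j\Big)F'\Big\rangle
$$
for elementary tensors $F,F'\in\bigotimes_{j\in S}L^2_0(\mu_j)$. Both sides are bounded bilinear forms, so the identity holds for all $F,F'$ in this space. For $F=F'=f_S$, the right side is at most $\rho_h^2\|f_S\|^2$. Summing over $l$ and $h$, and applying Lemma 10,
$$
\mathbb E(Qf_S)^2\le\frac1m\Big(1+\sum_{h\ne0}\mathbb E\rho_h^2\Big)\|f_S\|^2\le\frac\Gamma m\|f_S\|^2.
$$
Summing over $S$ proves the claim. ∎

The factor $\Gamma$ can be moved from the variance to the running time.

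**Theorem 12 (Fast sampling with the variance of independent rows).** *Let $\mu=\bigotimes_j\mu_j$, where each $\mu_j$ is $(K,r,1/(3d))$-polynomial. For all $n\ge1$ and $\gamma\in(0,1]$, there is a random matrix $W\in\mathbb R^{n\times d}$ with the following properties.*

*(i) Each row $W_l$ has law $\mu$.*

*(ii) For $l\ne l'$ and all $f,g\in L^2(\mu)$,*
$$
|\operatorname{Cov}(f(W_l),g(W_{l'}))|\le\frac\gamma n\sqrt{\operatorname{Var}_\mu f\,\operatorname{Var}_\mu g}.
$$
*In particular,*
$$
\operatorname{Var}\Big(\frac1n\sum_{l=1}^nf(W_l)\Big)\le(1+\gamma)\frac{\operatorname{Var}_\mu f}n.\tag{9}
$$

*(iii) The products $Wx$ and $W^\top v$ can be computed exactly in*
$$
O\big((d+\gamma^{-1}nK^2\log^2d)\,K(r+1)^2\log^2d\big)
$$
*operations. If the $\mu_j$ are equal, $O\big((d+\gamma^{-1}nK^2)((r+1)^2\log d+K)\big)$ operations suffice. For regular $\mu$, the cost is thus $(d+n/\gamma)\operatorname{polylog}d$.*

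**Proof.** Stack $q=\lceil\Gamma n/(\gamma m)\rceil$ independent blocks. Choose the rows of $W$ independently and uniformly from these $qm$ rows. Lemma 7 gives (i).

Let $\bar Qf$ be the average of $f$ over all $qm$ rows. By Proposition 11,
$$
\operatorname{Var}(\bar Qf)\le\frac{\Gamma}{qm}\operatorname{Var}_\mu f\le\frac\gamma n\operatorname{Var}_\mu f.
$$
Given the blocks, $W_l$ and $W_{l'}$ are independent. The covariance in (ii) therefore equals $\operatorname{Cov}(\bar Qf,\bar Qg)$, and Cauchy–Schwarz gives the bound. Summing over all pairs of rows gives (9).

For (iii), apply Proposition 8 to each block. For $Wx$, read off the selected outputs. For $W^\top v$, first add each $v_l$ to the position of its selected row. The stated costs follow from $qm\le3d+\Gamma n/\gamma$ and Lemma 4. ∎

For Cauchy weights and constant $\gamma$, the cost is $O(d\log^3d+n\log^5d)$. For identically distributed weights with a bounded number of atoms, of arbitrary masses, it is $O((d+n)\log d)$.

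### 6.4 Sharpness

**Proposition 13 (Many distinct entries are necessary).** *Let $\mu=\nu^{\otimes d}$, and suppose $\mathbb R$ can be partitioned into $M$ sets of $\nu$-mass $1/M$. Let $W$ be a random $n\times d$ matrix such that*
$$
\mathbb E\Big(\frac1n\sum_lf(W_l)-\int f\,d\mu\Big)^2\le\frac Cn\operatorname{Var}_\mu f\qquad\text{for all }f\in L^2(\mu).\tag{10}
$$
*Then the number $D$ of distinct entries of $W$ satisfies $\mathbb ED\ge\big(\frac C{nd}+\frac1M\big)^{-1}$.*

**Proof.** Let $f_v(w)$ count the coordinates of $w$ in the $v$th set. Its mean is $d/M$ and its variance is at most $d/M$. The row averages $\bar f_v$ sum to $d$, and at most $D$ of them are nonzero. Hence
$$
\sum_v(\bar f_v-d/M)^2=\sum_v\bar f_v^2-\frac{d^2}M\ge\frac{d^2}D-\frac{d^2}M.
$$
By (10), the left side has expectation at most $Cd/n$. Now use $\mathbb E[1/D]\ge1/\mathbb ED$. ∎

**Corollary 14.** *Assume (10).*

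*(a) If $\nu$ is atomless, then $C\ge1$. If, in addition, $W$ has at most $n+d$ distinct entries, then $C\ge\frac12\min(n,d)$.*

*(b) If $\nu$ is uniform on $nd$ algebraically independent numbers, then any straight-line arithmetic program for $x\mapsto Wx$ uses at least $nd/(C+1)$ real constants in expectation.*

**Proof.** For (a), let $M\to\infty$ and use $D\le nd$ or $D\le n+d$. For (b), take $M=nd$. Applying (10) to the indicator of the complement of the support of $\mu$ shows that all entries of $W$ are almost surely atoms of $\nu$. They lie in the field generated by the constants of the program. That field has transcendence degree at least $D$, so there are at least $D$ constants. ∎

Part (a) covers Toeplitz Monte Carlo, and rank-1 lattices passed through one common map $\Psi$. Part (b) shows that the dependence of Theorem 12 on the complexity of the law cannot be removed.

## 7 Consequences for kernel methods

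In this section $\mu$ is regular and $W$ is the matrix of Theorem 12. The variables $\omega_l$ are independent copies of $\omega$, independent of $W$.

Inequality (9) also holds for square-integrable functions $F(W_l,\omega_l)$. Indeed, the covariance between two different rows is unchanged when $F$ is replaced by $\mathbb E_\omega F$, and this replacement does not increase the variance.

### 7.1 Kernel approximation and density estimation

Define the feature map
$$
\phi(x)=n^{-1/2}\big(\sigma((Wx)_l,\omega_l)\big)_{l\le n}.
$$

**Corollary 15 (Fast unbiased features).** *The vector $\phi(x)$ is computed with $(d+n/\gamma)\operatorname{polylog}d$ operations and $n$ evaluations of $\sigma$. Whenever the integrand in (1) is square-integrable, $\langle\phi(x),\phi(y)\rangle$ is unbiased for $\mathsf k(x,y)$. Its variance is at most $1+\gamma$ times the variance obtained from $n$ independent features.*

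**Proof.** Apply Theorem 12 and the preceding observation to the integrand in (1). ∎

Now consider kernels of the form $\mathsf k(x,y)=\mathbb E\cos(\omega\langle w,x-y\rangle)$. By Proposition 3, they include $e^{-\|x-y\|_p^p}$ for $0<p\le2$, the product Cauchy kernel, and product Matérn kernels. The variable $\omega$ allows arbitrary scale mixtures of each of these.

**Corollary 16 (Kernel density queries).** *For such a kernel, any finite set $\mathcal X\subset\mathbb R^d$ can be preprocessed so that, for each fixed query $y$, the mean $|\mathcal X|^{-1}\sum_{x\in\mathcal X}\mathsf k(x,y)$ is estimated within $\varepsilon$ with probability $1-\delta$. The query time is*
$$
(d+\varepsilon^{-2})\log(2/\delta)\operatorname{polylog}d,
$$
*whatever the size and diameter of $\mathcal X$.*

**Proof.** Take $\gamma=1$ and $n=\lceil8/\varepsilon^2\rceil$. Store the $n$ averages over $x\in\mathcal X$ of $e^{\mathrm i\omega_l(Wx)_l}$. From these and $Wy$, compute the row average of
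$$
F(w,\omega)=|\mathcal X|^{-1}\sum_{x\in\mathcal X}\cos(\omega\langle w,x-y\rangle).
$$
Since $|F|\le1$, this estimate has variance at most $\varepsilon^2/4$. It is within $\varepsilon$ of its mean with probability at least $3/4$. Return the median of $O(\log(2/\delta))$ independent copies. ∎

### 7.2 Ridge regression

Guarantees for regression usually rely on matrix concentration for independent features (Avron et al., 2017; Rudi and Rosasco, 2017). The proof below needs only a lower bound on the approximate Gram matrix, and second moments suffice for that. Its last step is the leave-one-out argument of Zhang (2003).

Assume $|\sigma|\le1$, and let $\mathcal H$ be the reproducing kernel Hilbert space of (1). Let $(x_t,y_t)_{t\le T}$ be independent copies of $(x,y)$. Assume $\mathbb E[y\mid x]=f^*(x)$ for some $f^*\in\mathcal H$, and put $s^2=\mathbb E(y-f^*(x))^2<\infty$.

**Theorem 17 (Learning with fast features).** *Put $N=T+1$ and $a=\sqrt N$. Form $\phi$ by stacking $q=\lceil27\ln N\rceil$ independent matrices from Theorem 12, each with $n_0=\lceil a\rceil$ rows and $\gamma=1$. Let $\hat u$ minimize $\sum_{t\le T}(\langle u,\phi(x_t)\rangle-y_t)^2+a\|u\|^2$. Then*
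$$
\mathbb E\big(\langle\hat u,\phi(x)\rangle-f^*(x)\big)^2\le\frac{3s^2+12\|f^*\|_{\mathcal H}^2}{\sqrt{T+1}}.
$$
*The map $\phi$ has $O(\sqrt N\log N)$ coordinates and costs $(d+\sqrt N)\log N\operatorname{polylog}d$ operations.*

**Proof.** Treat the test pair as $(x_N,y_N)$, condition on $x_1,\dots,x_N$, and put $\lambda=a/N=1/a$. Let $G$ and $\hat G$ be the Gram matrices of $\mathsf k$ and $\phi$ on these points, divided by $N$. Then $\hat G$ is the average of the matrices $v_lv_l^\top$, where
$$
v_l=N^{-1/2}\big(\sigma(\langle W_l,x_t\rangle,\omega_l)\big)_{t\le N},\qquad\|v_l\|\le1,\qquad\mathbb Ev_lv_l^\top=G.
$$

*The Gram matrix.* Put $\zeta_l=(G+\lambda I)^{-1/2}v_l$. Then $\|\zeta_l\|^2\le a$ and $\Sigma:=\mathbb E\zeta_l\zeta_l^\top\preceq I$. Let $Z_b$ be the average of $\zeta_l\zeta_l^\top$ over the rows of the $b$th matrix. For a unit vector $e$, applying (9) to each coordinate of $Z_be$ gives
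$$
\mathbb E\|(Z_b-\Sigma)e\|^2\le\frac2{n_0}\,\mathbb E\big[\|\zeta_l\|^2\langle\zeta_l,e\rangle^2\big]\le2.
$$
Thus the independent centered matrices $\Delta_b=\Sigma-Z_b$ satisfy $\Delta_b\preceq I$ and $\mathbb E\Delta_b^2\preceq2I$.

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) states that independent centered symmetric $N\times N$ matrices with $\Delta_b\preceq I$ and $\|\sum_b\mathbb E\Delta_b^2\|\le V$ satisfy
$$
\Pr\Big[\lambda_{\max}\Big(\sum_b\Delta_b\Big)\ge z\Big]\le N\exp\Big(-\frac{z^2/2}{V+z/3}\Big).
$$
With $V=2q$ and $z=q/2$, the right side is $Ne^{-3q/52}\le\lambda$. So, with probability at least $1-\lambda$,
$$
\hat G+\lambda I\succeq\tfrac12(G+\lambda I).\tag{11}
$$

*Approximation error.* Let $\mathbf f=N^{-1/2}(f^*(x_t))_{t\le N}$. The reproducing property gives $\mathbf f\mathbf f^\top\preceq\|f^*\|_{\mathcal H}^2G$. Solving the quadratic problem yields
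$$
\min_u\frac1N\Big(\sum_{t\le N}(\langle u,\phi(x_t)\rangle-f^*(x_t))^2+a\|u\|^2\Big)=\lambda\,\mathbf f^\top(\hat G+\lambda I)^{-1}\mathbf f.
$$
This is at most $2\lambda\|f^*\|_{\mathcal H}^2$ when (11) holds, and it is always at most $\|\mathbf f\|^2\le\|f^*\|_{\mathcal H}^2$. Its expectation is therefore at most $3\lambda\|f^*\|_{\mathcal H}^2$. The minimizer does not depend on the responses, so
$$
\mathbb E\min_u\frac1N\Big(\sum_{t\le N}(\langle u,\phi(x_t)\rangle-y_t)^2+a\|u\|^2\Big)\le s^2+3\lambda\|f^*\|_{\mathcal H}^2.\tag{12}
$$

*Leaving one point out.* By the Sherman–Morrison formula, omitting point $t$ from the fit multiplies its residual by
$$
1+\phi(x_t)^\top\Big(aI+\sum_{t'\ne t}\phi(x_{t'})\phi(x_{t'})^\top\Big)^{-1}\phi(x_t)\le1+\lambda.
$$
The $N$ pairs are exchangeable, so (12) gives
$$
\mathbb E(\langle\hat u,\phi(x)\rangle-y)^2\le(1+\lambda)^2\big(s^2+3\lambda\|f^*\|_{\mathcal H}^2\big).
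$$
Subtract $s^2$ and use $(1+\lambda)^2\le\min(1+3\lambda,4)$. The cost bound follows from Theorem 12. ∎

## 8 Conclusion

Fast random features do not require rotation invariance. The coset transform accepts an arbitrary table, and a table of coarse labels and points on the sphere reproduces any regular product law exactly. The resulting matrix is applied in nearly linear time, and for every square-integrable integrand its variance is within a factor $1+\gamma$ of independent sampling. This suffices for kernel approximation, kernel density queries and the $T^{-1/2}$ rate in ridge regression.

We have not proved two-sided subgaussian tails for a single feature map at this cost; Corollary 16 reaches high probability through a median. We also do not obtain a near-linear-time guarantee that holds uniformly over all inputs. For Gaussian weights, results of these two kinds are due to Mahabadi et al. (2026) and Cherapanamjeri and Nelson (2022). We leave their heavy-tailed counterparts open.

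## References

- H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker and A. Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. *ICML*, 2017.
- Y. Cherapanamjeri and J. Nelson. Uniform approximations for randomized Hadamard transforms with applications. *STOC*, 2022.
- K. Choromanski and V. Sindhwani. Recycling randomness with structure for sublinear time kernel expansions. *ICML*, 2016.
- J. Dick, A. Ebert, L. Herrmann, P. Kritzer and M. Longo. The fast reduced QMC matrix-vector product. arXiv:2305.11645, 2023.
- J. Dick, T. Goda and H. Murata. Toeplitz Monte Carlo. *Statistics and Computing*, 31, 2021.
- J. Dick, F. Y. Kuo, Q. T. Le Gia and C. Schwab. Fast QMC matrix-vector multiplication. *SIAM J. Sci. Comput.*, 37, 2015.
- D. M. Kane, J. Nelson, E. Porat and D. P. Woodruff. Fast moment estimation in data streams in optimal space. *STOC*, 2011.
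- Q. Le, T. Sarlós and A. Smola. Fastfood: approximating kernel expansions in loglinear time. *ICML*, 2013.
- Y. Lyu. Subgroup rank-1 lattice for practical high-dimensional black-box integral approximation. arXiv preprint, September 2026.
- S. Mahabadi, S. Silwal and T. Wagner. Random Fourier features in near-linear time. arXiv:2610.14751, 2026.
- M. D. McKay, R. J. Beckman and W. J. Conover. A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. *Technometrics*, 21, 1979.
- D. Nuyens and R. Cools. Fast algorithms for component-by-component construction of rank-1 lattice rules in shift-invariant reproducing kernel Hilbert spaces. *Math. Comp.*, 75, 2006.
- C. M. Rader. Discrete Fourier transforms when the number of data samples is prime. *Proc. IEEE*, 56, 1968.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.
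- A. Rudi and L. Rosasco. Generalization properties of learning with random features. *NIPS*, 2017.
- M. Stein. Large sample properties of simulations using Latin hypercube sampling. *Technometrics*, 29, 1987.
- G. Szegő. *Orthogonal Polynomials*, 4th edition. AMS, 1975.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.
- T. Wagner. New bounds for kernel sums via fast spherical embeddings. arXiv:2605.01263, 2026.
- H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.*, 28, 1975.
- F. X. Yu, A. T. Suresh, K. Choromanski, D. Holtmann-Rice and S. Kumar. Orthogonal random features. *NIPS*, 2016.
- T. Zhang. Leave-one-out bounds for kernel methods. *Neural Computation*, 15, 2003.
- V. M. Zolotarev. *One-dimensional Stable Distributions*. AMS, 1986.
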